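# The Landscape of Leave-One-Out Distinguishability: Optimal Queries, Spurious Maxima and the Probability of Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out distinguishability (LOOD) measures how much a prediction at a query $Q$ reveals about a training record $S$. For Gaussian processes with suitably normalized kernels, Ye, Borovykh, Hayou and Shokri proved that $Q=S$ is a stationary point of LOOD. We first show that it is a **global maximum**, for every kernel, dataset, group of records and number of queries. Our main results describe the rest of the **landscape** for $n$ uniform inputs on the sphere in $\mathbb R^d$, at every non-integer polynomial scaling of $n$. We locate all stationary points on a region that contains the hemisphere of $S$, and we find the exact limiting probability that gradient flow from a random query **reconstructs** $S$. If $n=d^\gamma$ and $2\gamma\notin\mathbb Z$, this probability is the Gaussian tail beyond the largest zero of the Hermite polynomial whose degree is the integer nearest to $\gamma$. We also prove that **color-flipped** reconstructions occur with an explicit probability. The results cover the RBF kernel and deep ReLU network kernels.

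## 1 Introduction

Which query reveals the most about a training record, and can an adversary find it? Ye et al. (2024) study these questions through LOOD, the divergence between the predictions of models trained with and without a record $S$. Their main theorem (Theorem 4.1 of that paper) concerns Gaussian process (GP) regression. It states that the gradient of LOOD vanishes at $Q=S$, provided the kernel has unit diagonal and zero gradient on the diagonal.

Their experiments suggest more. The record appears to be the best query, and extra queries appear not to help. Gradient-based maximization from a random image often returns the record itself, although some runs stop at a lower value and return a color-flipped copy. Stationarity at one point implies none of this.

We first prove **global optimality** with no condition on the kernel (Theorem 4.1). This contains the stationarity theorem and follows from a classical sufficiency argument. It does not tell us whether optimization finds the maximum, because LOOD is not concave and the variance in its formula dips at every other training point.

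Our main results settle that question for uniform inputs in high dimension. Apart from $S$ and the zeros of LOOD, the **stationary points** in the hemisphere of $S$ lie in finitely many explicit thin bands near the equator. Each band contains a spurious local maximum (Theorem 4.2).

We then identify the **basin of attraction** of $S$ up to a set of vanishing measure (Theorem 5.1). As $n$ passes $d^{1/2},d^{3/2},d^{5/2},\dots$, the measure of the basin falls from $1$ to $0.5$, $0.159$, $0.042$, and so on. Finally, for deep ReLU kernels and $n=d^\gamma$ with $3/2<\gamma<2$, a further fraction $0.159$ of all runs ends next to $-S$ (Theorem 5.2).

## 2 LOOD and its Connections to Earlier Results

**Definition 2.1** (LOOD; Ye et al., 2024). Let $D'=D\cup S$, and let $f_D(Q)$ be the law of the predictions on a query set $Q$ after training on $D$. Then
$$\mathrm{LOOD}(Q)=\mathrm{KL}\big(f_D(Q)\,\|\,f_{D'}(Q)\big).$$
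We use the same letter for a record and its input.

***LOOD and sufficiency.*** A sufficient statistic preserves divergences (Kullback and Leibler, 1951). This principle has been used for Bayesian case influence (Weiss, 1996), for GP approximations (Matthews et al., 2016), and for membership inference against Gibbs posteriors (Sablayrolles et al., 2019). Theorem 4.1 applies it to LOOD, and we claim no novelty for that method. Maciazek (2026) bounds the Rényi divergence between neighboring GP posteriors uniformly over query sets. Such bounds do not describe how leakage varies with the query.

***LOOD and reconstruction.*** Maximizing LOOD is an attack by an informed adversary in the sense of Balle et al. (2022). For a different objective, Barzilai et al. (2025) prove that global optimizers recover the training inputs of a kernel model. Our question is whether local search reaches the global optimum. We know of no earlier answer for LOOD.

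***LOOD and high-dimensional landscapes.*** We use the splitting of an inner-product kernel into low and high harmonics due to Ghorbani et al. (2021). Their theory controls mean-square errors, whereas excluding stationary points requires gradient bounds at every query. Comparing signal and noise gradients near the equator comes from tensor PCA (Ben Arous et al., 2020). Zeros of Gegenbauer polynomials appear in the population landscapes of Bruna et al. (2023). Here the noise is the non-Gaussian fluctuation of an inverse kernel matrix, and the variance in the denominator fluctuates by a constant amount. Lemmas C.5 and D.2 handle these two difficulties.

## 3 The Analytical Framework

***Gaussian process.*** Fix a kernel $K$ and a noise variance $\sigma^2>0$. The posterior given $D$ has mean $\mu$ and covariance
$$c(x,x')=K(x,x')-K_{xD}(K_{DD}+\sigma^2I)^{-1}K_{Dx'}.$$
For a single query and a single record, put
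$$v(Q)=c(Q,Q),\qquad \rho(Q)=\frac{c(Q,S)}{\sqrt{v(Q)v(S)}}.$$
A rank-one update (Appendix B) gives
$$\mathrm{LOOD}(Q)=\frac12\left[\log(1-u)+\Big(1+\frac{(y_S-\mu(S))^2}{v(S)+\sigma^2}\Big)\frac{u}{1-u}\right],\qquad u=\frac{v(S)\rho(Q)^2}{v(S)+\sigma^2}.\tag{1}$$
The right side has positive derivative in $u\in(0,1)$. Wherever $\rho\neq0$, the gradient of LOOD is therefore a positive multiple of $\nabla|\rho|$, whatever the labels are.

***High-dimensional model.*** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$. In this model queries lie on $\mathbb S$, gradients are spherical, and $d\to\infty$.

**Assumption 3.1.** Fix $\sigma^2>0$, $\delta>0$ and an integer $\ell\ge0$, and put $m=\ell+1$.

1. $K(x,x')=g(x\cdot x')$ for a fixed function $g(t)=\sum_ka_kt^k$ with $a_k\ge0$, $g(1)=1$, $g'(1)<\infty$ and $a_0,\dots,a_m>0$.
2. The inputs $x_1,\dots,x_n$ of $D$ are independent and uniform on $\mathbb S$, with $d^{\ell+\delta}\le n\le d^{m-\delta}$. The input $S\in\mathbb S$ is fixed. All labels are arbitrary.

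Condition 1 holds for every $\ell$ for the RBF kernel. It also holds for every $\ell$ for the normalized neural network GP (NNGP) kernel of a ReLU network with at least two hidden layers. That kernel is an iterate of $t\mapsto(\sqrt{1-t^2}+(\pi-\arccos t)t)/\pi$ (Cho and Saul, 2009). This map has value and derivative $1$ at $t=1$. Its Taylor coefficients are nonnegative, and they are positive in degree one and in all even degrees.

***The polynomial that governs the landscape.*** Define
$$\psi(t)=\sum_{k\ge m}a_kt^k,\quad \tau=\sigma^2+\psi(1),\quad \omega_0=\frac{\tau d^{\ell/2}}{\ell!\,n},\quad \omega_1=\frac{a_m}{d^{m/2}},\quad \omega=\omega_0+\omega_1.$$
We suppose that $\omega_0/\omega\to\lambda\in[0,1]$, which always holds along a subsequence. Let $\mathrm{He}_k$ be the monic Hermite polynomials of the standard Gaussian law, and set
$$P=\lambda\,\mathrm{He}_\ell+(1-\lambda)\,\mathrm{He}_m.$$
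The zeros of $\mathrm{He}_\ell$ and $\mathrm{He}_m$ strictly interlace, so all zeros of $P$ are real and simple. Let $\zeta_-$ and $\zeta_+$ be the smallest and largest of them, and let $\mathcal Z$ be the set of zeros of $P'$. If $P\equiv1$, put $\zeta_+=-\infty$ and $\mathcal Z=\emptyset$.

Throughout, $t=Q\cdot S$ and $z=z(Q)=\sqrt d\,t$. For a uniform query, $z$ is asymptotically standard Gaussian. We write $\Phi$ for the standard Gaussian distribution function.

## 4 Optimizing LOOD: the Maximum and the Other Stationary Points

***Analysis: the differing data is a globally optimal query.*** The first result does not use Assumption 3.1.

**Theorem 4.1.** *Let $K$ be any positive semidefinite kernel, let $\sigma^2>0$, and let $D$ and $S$ be finite sets of labelled records. Every finite query set $Q$ satisfies*
$$\mathrm{LOOD}(Q)\le\mathrm{LOOD}(S).$$
*The same holds for every divergence that satisfies the data processing inequality. If $K$ is strictly positive definite, equality holds for KL if and only if $Q$ contains every input of $S$.*

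The proof is in Appendix B. Stationarity follows whenever LOOD is differentiable at $S$, so neither kernel condition of Ye et al. is needed.

***Analysis: where else the gradient vanishes.*** Queries with $\mathrm{LOOD}=0$ are global minima and hence stationary. The next theorem locates the remaining stationary points.

**Theorem 4.2.** *Under Assumption 3.1, fix $A,\varepsilon>0$. With probability tending to one, the following hold for all labels.*

*(a) If $Q\ne S$ is stationary, $\mathrm{LOOD}(Q)>0$ and $z(Q)\ge-A$, then $\operatorname{dist}(z(Q),\mathcal Z)<\varepsilon$.*

*(b) For each $z_*\in\mathcal Z$, LOOD has a local maximum $Q$ with positive value and $|z(Q)-z_*|<\varepsilon$.*

The proof is in Appendix D. The region $\{z\ge-A\}$ contains the hemisphere of $S$ and has limiting measure $\Phi(A)$. When $n=o(d^{3/2})$, the set $\mathcal Z$ is empty, so $S$ is the only stationary point with positive leakage in this region. Spurious maxima appear there once $n$ is of order $d^{3/2}$.

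## 5 Explaining the Effect of Sample Size on Reconstruction

We model the attack by the gradient flow $\dot Q=\nabla\mathrm{LOOD}(Q)$, started at a uniform point $Q_0$ independent of $D$. The vector field is continuous, so trajectories exist for all time. Our statements cover every trajectory and do not require uniqueness.

***Analysis: the probability of exact reconstruction.***

**Theorem 5.1.** *Under Assumption 3.1, the following holds for all labels with probability tending to one. If $z(Q_0)>\zeta_+$, every trajectory from $Q_0$ converges to $S$. Otherwise none does. In particular,*
$$\Pr(\text{the flow converges to }S)\longrightarrow1-\Phi(\zeta_+).$$

For $n=\lfloor d^\gamma\rfloor$ with $2\gamma\notin\mathbb Z$, we have $P=\mathrm{He}_k$, where $k$ is the integer nearest to $\gamma$. The limit then depends on neither the kernel nor the noise level.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
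| $\zeta_+$ | $-\infty$ | $0$ | $1$ | $\sqrt3$ | $\sqrt{3+\sqrt6}$ |
| Probability of reconstruction | 1 | 0.5 | 0.159 | 0.042 | 0.010 |

At half-integer exponents, $\lambda\in(0,1)$ describes the transition between adjacent columns. With $j$ independent starts, some run converges to $S$ with limiting probability $1-\Phi(\zeta_+)^j$. The number of restarts needed for a given success probability is thus independent of the dimension.

***Analysis: color-flipped reconstruction.*** For centered images, $-S$ is the negative of the image $S$.

**Theorem 5.2.** *Under Assumption 3.1, suppose that $\ell\ge1$, $\lambda<1$, and $\psi'$ has no zero in $[-1,0)$. Fix $\varepsilon\in(0,1)$. With probability tending to one, a trajectory from $Q_0$ eventually stays within distance $\varepsilon$ of $-S$ if and only if $z(Q_0)<\zeta_-$. This outcome has limiting probability $\Phi(\zeta_-)$. Moreover, $\rho(-S)\to\psi(-1)/\psi(1)$ in probability.*

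For $\ell=1$ we have $\psi'=g'-g'(0)$, so it suffices that $g$ is strictly convex. This holds for the RBF kernel. It also holds for ReLU kernels, which are iterates of a strictly convex increasing map. For deep ReLU kernels, $|\psi(-1)|<\psi(1)$, so the flipped query leaks strictly less than $S$. This agrees qualitatively with Figure 2(b) of Ye et al. Both theorems are proved in Appendix E.

## 6 Conclusions

The differing data always maximizes LOOD under GP regression. For uniform inputs in high dimension, one polynomial $P$ determines whether optimization finds it. The critical points of $P$ locate spurious maxima, and its extreme zeros bound the basins of the record and of its negative.

***Future Works.*** Theorems 4.2, 5.1 and 5.2 do not cover integer exponents such as $n\asymp d$, non-uniform inputs, or groups of records. Discrete-time optimizers and finite networks also remain to be analyzed.

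## A Table of Notations

| Symbol | Meaning |
|---|---|
| $X$ | the $n\times d$ matrix with rows $x_i$ |
| $t,r,U$ | $Q=tS+rU$, with $r=\sqrt{1-t^2}$ and $U$ a unit vector orthogonal to $S$ |
| $\nabla t$ | $S-tQ$, a vector of length $r$ |
| $\nabla_1$ | gradient in the first argument |
| $\nabla^\perp$ | part of the gradient tangent to the latitude $\{x:x\cdot S=\text{const}\}$ |
| $C,\kappa$ | large and small positive constants independent of $d$, which may change between lines |
| w.o.p. | with probability at least $1-d^{-j}$, for every fixed $j$ and large $d$ |
| $\xi\prec a$ | $\lvert\xi\rvert\le d^{\varepsilon}a$ w.o.p., for every fixed $\varepsilon>0$ |
| $o(1)$ | tends to zero uniformly in $Q$, on an event of probability tending to one |
| $o_{C^1}(1)$ | is $o(1)$ together with its derivatives in all unit tangent directions |

Scalar functions act entrywise on vectors and matrices. Unmarked norms are Euclidean or operator norms. Function norms $L^q$ refer to the uniform probability measure on $\mathbb S$.

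## B Deferred Proofs for Equation (1) and Theorem 4.1

**Proof of (1).** Adding $S$ multiplies the variance at $Q$ by $1-u$. It shifts the mean by $c(Q,S)(y_S-\mu(S))/(v(S)+\sigma^2)$. Substituting into the KL divergence of two univariate Gaussians gives (1). With $b=(y_S-\mu(S))^2/(v(S)+\sigma^2)$, the derivative in $u$ is $(u+b)/(2(1-u)^2)$. ∎

**Proof of Theorem 4.1.** Consider the function values on $S\cup Q$. By Bayes' rule, their law given $D'$ has density proportional to
$$\exp\big(-\|y_S-f(S)\|^2/(2\sigma^2)\big)$$
with respect to their law given $D$. This density depends only on $f(S)$. The conditional law of $f(Q)$ given $f(S)$ is therefore the same under both posteriors, and data processing gives the inequality.

In particular $\mathrm{LOOD}(S\cup Q)=\mathrm{LOOD}(S)<\infty$. By the chain rule for KL, this equals $\mathrm{LOOD}(Q)$ exactly when the density is almost surely constant given $f(Q)$. Given $f(Q)$, the vector $f(S)$ is Gaussian, so this happens exactly when its conditional covariance is zero. For strictly positive definite $K$, the posterior is nondegenerate on distinct inputs. The conditional covariance then vanishes exactly when $Q$ contains the inputs of $S$. ∎

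## C Estimates for the Posterior Covariance

Assumption 3.1 is in force from here on. Put
$$\eta=\sqrt n\,\omega\asymp(d^\ell/n)^{1/2}+(n/d^m)^{1/2},\qquad\text{so that}\quad \kappa d^{-1/4}\le\eta\le Cd^{-\delta/2}.$$

### C.1 Standard tools

***Features.*** Let $\phi(x)=\bigoplus_k\sqrt{a_k}\,x^{\otimes k}$. Along any great circle, $\phi$ is isometric to one fixed curve that does not depend on $d$. This curve is $C^1$, because its $k$-th component has speed $\sqrt{ka_k}$ and $\sum ka_k<\infty$. We have
$$c(x,x')=\langle\phi(x),B\phi(x')\rangle,\qquad B=\Big(I+\sigma^{-2}\sum_i\phi(x_i)\otimes\phi(x_i)\Big)^{-1}\preceq I.\tag{2}$$
Hence, for every dataset, $c$ and $\nabla_1c$ are bounded by $C$ and are $C$-Lipschitz in the second argument. Also $\|\nabla v\|\le C$.

***Harmonics.*** The spherical harmonics of fixed degree $k$ form a space of dimension $N_k\sim d^k/k!$. Its reproducing kernel is $N_kG_k(x\cdot x')$, where $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$. We use the classical limit
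$$d^{k/2}G_k(z/\sqrt d)\to\mathrm{He}_k(z)\quad\text{coefficientwise}.\tag{3}$$
It implies $|G_k(u)|\le C(|u|+d^{-1/2})^k$ and $|G_k'(u)|\le C(|u|+d^{-1/2})^{k-1}$. For independent points, one of them uniform, $x\cdot x'\prec d^{-1/2}$.

Let $f$ be a homogeneous harmonic polynomial of degree $k$. Its Euclidean partial derivatives are harmonic of degree $k-1$, and
$$\sum_a\|\partial_af\|_{L^2}^2=k(2k+d-2)\|f\|_{L^2}^2.\tag{4}$$

***Cited inequalities.***

- **(T1)** A polynomial $f$ of degree at most $k$ satisfies $\|f\|_{L^q}\le C_{k,q}\|f\|_{L^2}$ for $2\le q<\infty$ (Beckner, 1992). With (4), this gives $f(x)\prec\|f\|_{L^2}$ and $\|\nabla f(x)\|\prec\sqrt d\,\|f\|_{L^2}$ at an independent uniform point $x$.
- **(T2)** For $n$ independent isotropic vectors $\xi_i\in\mathbb R^N$ of length $\sqrt N$ and $0<u\le1$, we have $\Pr(\|n^{-1}\sum\xi_i\xi_i^\top-I\|>u)\le2Ne^{-\kappa nu^2/N}$ (matrix Bernstein; Tropp, 2012).
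- **(T3)** For independent positive semidefinite matrices $W_i$ of size at most $n$ and fixed $q\ge1$,
$$\Big(\mathbb E\big\|\textstyle\sum W_i\big\|^q\Big)^{1/q}\le C\big\|\textstyle\sum\mathbb EW_i\big\|+C_q\log(n+2)\big(\mathbb E\max_i\|W_i\|^q\big)^{1/q}$$
(Chen et al., 2012, Theorem A.1).
- **(T4)** For $p\ge2$, the $\ell_2\to\ell_p$ norm of a standard Gaussian $n\times d$ matrix has mean at most $\sqrt d+C_pn^{1/p}$ (Gordon, 1985).

### C.2 Splitting the kernel

Let $J=6m$ and $R(u)=\sum_{k>J}a_ku^k$. Then $|R(u)|+|R'(u)|\le C|u|^J$ on $[-1,1]$. Write
$$g=\sum_{k\le\ell}b_kG_k+H,\qquad H=\sum_{k=m}^Jb_kG_k+R.$$
Here $b_k\ge0$ because $g-R$ defines a positive semidefinite kernel, and $b_k\to a_k$ by (3). The function $H$ obeys the same pointwise bounds as $G_m$. The difference $H-\psi$ is a polynomial of degree at most $\ell$, and by (3) its coefficient of $u^j$ is $O(d^{-(m-j)/2})$.

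Let $Y(x)\in\mathbb R^N$ list an orthonormal basis of the harmonics of degree at most $\ell$. Thus $\|Y(x)\|^2=N\asymp d^\ell$, and unit directional derivatives of $Y$ have norm at most $C\sqrt N$. Let $\mathbf Y$ have rows $Y(x_i)$, and let $\Lambda$ be diagonal with entry $b_k/N_k$ in degree $k$. Put
$$T=H(XX^\top)+\sigma^2I,\qquad E=\Lambda^{-1}+\mathbf Y^\top T^{-1}\mathbf Y,\qquad\tau_d=H(1)+\sigma^2\to\tau.$$

**Lemma C.1.** *We have $\|\mathbf Y^\top\mathbf Y/n-I\|\prec\eta$, and $\|G_k(XX^\top)-I\|\prec\eta$ for $m\le k\le J$. Consequently $\|T-\tau_dI\|\prec\eta$ and $\|\tau_dE/n-I\|\prec\eta$. For $p\ge\max(2,2m-\delta)$, w.o.p.*
$$\sup_{Q\in\mathbb S}\|XQ\|_p\le1+o(1).\tag{5}$$

*Proof.* The first bound is (T2). For the second we use decoupling, as in Vershynin (2012); see Kaushik et al. (2025) for related estimates.

Let $\Delta=G_k(XX^\top)-I$, which has zero diagonal. It equals four times the average, over all subsets $V\subset[n]$, of its zero-padded blocks $\Delta_{V,V^c}$. Condition on the points indexed by $V^c$. The rows $\xi_i$ of the block are then independent. By the reproducing property, their second moment matrix is $N_k^{-1}(I+\Delta)_{V^c,V^c}$. Also $\|\xi_i\|^2\prec n/d^k\le C\eta^2$, and always $\|\xi_i\|^2\le n$. Apply (T3) conditionally to $\xi_i\xi_i^\top$. For $u=(\mathbb E\|\Delta\|^{2q})^{1/2q}$ this gives
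$$u^2\le C_{q,\varepsilon}\,d^\varepsilon\eta^2(1+u)$$
for all $q$ and $\varepsilon>0$. Markov's inequality yields $\|\Delta\|\prec\eta$.

The off-diagonal part of $R(XX^\top)$ has norm $\prec nd^{-3m}$, and $\|\Lambda^{-1}\|\le Cn\eta^2$. The bounds on $T$ and $E$ follow.

For (5), write the $x_i$ as normalized Gaussian vectors. Their lengths before normalization are $(1+o(1))\sqrt d$ w.o.p. Now use (T4), Gaussian concentration, and $n^{1/p}=o(\sqrt d)$. ∎

Define
$$h(Q)=H(XQ),\qquad w(Q)=(K_{DD}+\sigma^2I)^{-1}K_{DQ},\qquad\beta(Q)=\Lambda\big(Y(Q)-\mathbf Y^\top w(Q)\big).$$
Note that $w_i(Q)=c(x_i,Q)/\sigma^2$. Substituting $K_{DD}+\sigma^2I=\mathbf Y\Lambda\mathbf Y^\top+T$ gives
$$Tw(Q)=\mathbf Y\beta(Q)+h(Q),\qquad E\beta(Q)=Y(Q)-\mathbf Y^\top T^{-1}h(Q),\tag{6}$$
$$c(x,Q)=Y(x)^\top\beta(Q)+H(x\cdot Q)-h(x)^\top w(Q),\tag{7}$$
$$c(x,Q)=H(x\cdot Q)-h(x)^\top T^{-1}h(Q)+\beta(x)^\top E\beta(Q).\tag{8}$$
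By (5) and Hölder's inequality, $h(Q)$ and its unit directional derivatives have norm at most $C$. By (6), $\|\beta(Q)\|\le C/\sqrt n$ and $\|w(Q)\|\le C$. These bounds hold w.o.p. for all $Q$ at once.

The first two terms of (8) form the posterior covariance for the prior kernel $H$. The analogue of $B$ for that prior is at least $\sigma^2/\|T\|$. Hence w.o.p., in the order of positive semidefinite kernels,
$$c\succeq\kappa H,\qquad\text{and in particular}\quad\kappa\le v\le1.\tag{9}$$

### C.3 The covariance with the differing point

**Lemma C.2.** *We have $\|\beta(S)\|\prec\omega$, $\|w(S)\|\prec\eta$, and*
$$c(Q,S)=\frac{\tau_d}{n}\sum_{k\le\ell}N_kG_k(t)+H(t)+e(Q)-\sum_iw_i(S)R(Q\cdot x_i).\tag{10}$$
*Here $e$ is a polynomial of degree at most $J$. Its harmonic components satisfy $\|e_k\|_{L^2}\prec\eta\omega$ for $k\le\ell$, and $\|e_k\|_{L^2}\prec\eta d^{-k/2}$ for $k\ge m$. Moreover,*
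$$\max_i|w_i(S)|\prec\omega,\qquad\max_i\|\nabla_1^\perp c(x_i,S)\|\prec\eta\omega\sqrt d,\tag{11}$$
$$c(Q_0,S)/\omega-P(z(Q_0))\to0\quad\text{in probability}.\tag{12}$$

*Proof.* The entries of $h(S)$ are $\prec d^{-m/2}$, and the contribution of $R$ to each is $\prec d^{-3m}$. Without that contribution, each coordinate of $\mathbf Y^\top h(S)$ is a sum of $n$ independent variables. They are centered by orthogonality of harmonics, and their $q$-th moment norms are $O(d^{-m/2})$ by (T1). The Marcinkiewicz–Zygmund inequality gives $\|\mathbf Y^\top h(S)\|\prec\sqrt{nN}d^{-m/2}$.

By Lemma C.1, $\|\mathbf Y^\top T^{-1}h(S)\|\prec\eta nd^{-m/2}$. Then (6) gives
$$\|\beta(S)-\tau_dY(S)/n\|\prec\eta\omega,$$
and therefore $\|\beta(S)\|\prec\omega$ and $\|w(S)\|\prec\eta$.

Now (7) takes the form (10), with the stated bounds in degrees $k\le\ell$. For $k\ge m$ we have $e_k(Q)=-b_k\sum_iw_i(S)G_k(Q\cdot x_i)$, so
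$$\|e_k\|_{L^2}^2=b_k^2N_k^{-1}\,w(S)^\top G_k(XX^\top)w(S)\prec\eta^2d^{-k}.$$

Evaluate (10) at an independent uniform point $x$. The last sum and its gradient are $\prec\sqrt n\,\eta d^{-3m}\le C\eta\omega$. The first two terms depend only on latitude. By (3) and (T1) we obtain (12), together with
$$c(x,S)\prec\omega,\qquad\|\nabla_1^\perp c(x,S)\|\prec\eta\omega\sqrt d.$$
These two bounds apply at $x=x_i$ to the covariance $c^{(i)}$ computed without $x_i$. The rank-one update reads
$$w_i(S)=\frac{c^{(i)}(x_i,S)}{c^{(i)}(x_i,x_i)+\sigma^2},\qquad c(x,S)=c^{(i)}(x,S)-w_i(S)\,c^{(i)}(x,x_i).$$
Since $\|\nabla_1c^{(i)}\|\le C$ and $\eta\sqrt d\ge1$, a union bound over $i$ gives (11). ∎

**Lemma C.3.** *Let $y=\psi(rXU)\in\mathbb R^n$ and $W=(K_{DD}+\sigma^2I)^{-1}$. Then $\|W\|\le1/\tau+o(1)$, and*
$$c(Q,S)=\psi(t)+o_{C^1}(1),\qquad v(Q)=\psi(1)-y^\top Wy+o_{C^1}(1).$$

*Proof.* The norm bound follows from $W\preceq T^{-1}$. The first expansion follows from (7), since $\sqrt N\|\beta(S)\|+\|w(S)\|\prec\eta$ and $H\to\psi$ in $C^1$.

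For the second, substitute (6) into (8). The terms containing $Y(Q)$, and their derivatives, are $O(\sqrt{N/n})$. By the Woodbury identity, the remaining terms equal $H(1)-h^\top Wh$. It therefore suffices to prove that $h-y=o_{C^1}(1)$.

The Euclidean norm of an entrywise product of $m$ vectors is at most the product of their $\ell_{2m}$ norms. By (5), $\|X\xi\|_{2m}\le C$ whenever $\|\xi\|\le1$. Also $\|d^{-1/2}\mathbf 1\|_{2m}$ and $\|XS\|_{2m}$ are $o(1)$. The coefficient bounds for $H-\psi$ thus give $h-\psi(XQ)=o_{C^1}(1)$.

Next, $XQ-rXU=tXS$ is $o(1)$ in $\ell_{2m}$, hence in $\ell_\infty$, and so are its directional derivatives. The functions $\psi(u)/u^m$ and $\psi'(u)/u^{m-1}$ are uniformly continuous on $[-1,1]$. Replacing one factor at a time gives $\psi(XQ)-y=o_{C^1}(1)$. ∎

### C.4 Uniform control near the equator

For $\ell\ge1$, the gradient near the equator has size $\omega\sqrt d\to0$, so Lemma C.3 is too coarse there. We first bound the effect of moving the training points within their latitudes. Let
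$$L(X)^2=\sup_Q\sum_i\|\nabla^\perp_{x_i}c(Q,S)\|^2.$$

**Lemma C.4.** *If $\ell\ge1$, there is a constant $\theta\in(0,1)$ such that $L(X)\prec\eta^\theta\omega\sqrt d$.*

*Proof.* Differentiating the definition of $c$ gives
$$\nabla_{x_i}c(Q,S)=-w_i(Q)\nabla_1c(x_i,S)-w_i(S)\nabla_1c(x_i,Q).\tag{13}$$
By (11) and $\|w(Q)\|\le C$, it suffices to show
$$\sup_Q\sum_i\|\nabla_1c(x_i,Q)\|^2\prec d\eta^{2\theta}.\tag{14}$$
By Lemma C.1, w.o.p. every harmonic $f$ of degree $k\le J$ satisfies $\sum_if(x_i)^2\le C(n+d^k)\|f\|_{L^2}^2$. Applying this to partial derivatives and using (4) gives
$$\sum_i\|\nabla f(x_i)\|^2\le Cd(n+d^{k-1})\|f\|_{L^2}^2.\tag{15}$$
We split $c(\cdot,Q)$ in (7) into three parts.

*Degrees at most $\ell$.* Put $q=2-\delta/m$ and $\theta=2/q-1$. Since $m\ge2$, (5) applies with $p=mq$ and gives $\|h(Q)\|_q\le C$. The matrix $\mathbf Y^\top$ has norm $\sqrt N$ from $\ell_1$ to $\ell_2$, and norm at most $C\sqrt n$ from $\ell_2$ to $\ell_2$. Riesz–Thorin interpolation gives $\|\mathbf Y^\top h(Q)\|\le C\sqrt n\,\eta^\theta$. By (6) and Lemma C.1, $\sup_Q\sqrt n\|\beta(Q)\|\prec\eta^\theta$. By (15), this part contributes $\prec d\eta^{2\theta}$.

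*Degrees $m\le k\le J$.* The harmonic $G_k(x\cdot Q)-\sum_jw_j(Q)G_k(x\cdot x_j)$ has $L^2$ norm at most $Cd^{-k/2}$. By (15), it contributes at most $C(d\eta^2+1)$.

*The remainder.* This part is $R(x\cdot Q)-\sum_jw_j(Q)R(x\cdot x_j)$. At $x=x_i$, the term $j=i$ has zero spherical gradient. The terms $j\ne i$ have total gradient $\prec\sqrt n\,d^{-3m}$. The first term contributes at most $C\|XQ\|_{2J}^{2J}\le C$.

Adding the three parts proves (14). ∎

**Lemma C.5.** *If $\ell\ge1$, then $c(Q,S)=\Psi(t)+\omega\sqrt d\cdot o_{C^1}(1)$, where*
$$\Psi=\sum_{k\le\ell}\Big(\frac{\tau_dN_k}{n}+\epsilon_k\Big)G_k+\sum_{k=m}^J(b_k+\epsilon_k)G_k+R.$$
*The random coefficients satisfy $\epsilon_k\prec\eta\omega d^{k/2}$ for $k\le\ell$, and $\epsilon_k\prec\eta$ for $k\ge m$.*

*Proof.* We use a spherical form of the Maurey–Pisier interpolation (Pisier, 1986). Obtain $X'$ by resampling each $x_i$ uniformly within its latitude. By symmetry, $\mathbb E[c(Q,S)\mid XS]$ depends on $Q$ only through $t$. Call it $\bar c(t)$.

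Join $x_i$ to $x_i'$ by the shortest constant-speed geodesic within the latitude. This defines $X(\alpha)$ for $\alpha\in[0,1]$. By rotation invariance, $X(\alpha)$ has the law of $X$. Given $X(\alpha)$ and the geodesic lengths, the velocities $\dot x_i$ are independent. Each is uniform on a sphere of radius at most $\pi$ in a tangent space of dimension $d-2$. Jensen's inequality gives
$$\mathbb E\sup_Q|c(Q,S)-\bar c(t)|\le\int_0^1\mathbb E\sup_Q\Big|\sum_i\langle\nabla^\perp_{x_i}c(Q,S),\dot x_i\rangle\Big|\,d\alpha,$$
where the gradients are evaluated at $X(\alpha)$.

For fixed $Q$, the sum is conditionally centered and subgaussian with variance proxy $CL(X(\alpha))^2/d$. By (2) and (13), it is $Cn$-Lipschitz in $Q$. Take a net of mesh $d^{-4m}$ with at most $e^{Cd\log d}$ points. The subgaussian maximal inequality bounds the integrand by
$$C\sqrt{\log d}\;\mathbb EL(X)+Cd^{-3m}.$$
We always have $L(X)\le C\sqrt n$, so Lemma C.4 shows that this bound is $o(\omega\sqrt d)$. By Markov's inequality, $\sup_Q|c(Q,S)-\bar c(t)|=o(\omega\sqrt d)$.

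By (5) and (11), the last sum in (10) and its gradient are $\prec\omega$ uniformly in $Q$. Hence $e$ is uniformly within $o(\omega\sqrt d)$ of a function of $t$. It is then also within $o(\omega\sqrt d)$ of its own latitude average $\bar e=\sum_{k\le J}\epsilon_kG_k(t)$. Averaging is an orthogonal projection in each degree, so $|\epsilon_k|\le\sqrt{N_k}\|e_k\|_{L^2}$.

Finally, on each great circle $e-\bar e$ is a trigonometric polynomial of degree at most $J$. Bernstein's inequality gives $\sup\|\nabla(e-\bar e)\|\le J\sup|e-\bar e|=o(\omega\sqrt d)$. ∎

## D Deferred Proof for Theorem 4.2

Let $\Gamma(Q)=\langle\nabla\rho,\nabla t\rangle$. Its sign tells us whether $\rho$ increases as $Q$ moves toward $S$.

### D.1 Near the equator

**Lemma D.1.** *There is a constant $t_0>0$ with the following property. For fixed $A,\varepsilon>0$, with probability tending to one, $\Gamma(Q)$ has the strict sign of $P'(z)$ whenever $z\ge-A$, $t\le t_0$ and $\operatorname{dist}(z,\mathcal Z)\ge\varepsilon$. If $P\equiv1$, the sign is positive.*

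*Proof.* We start from
$$\sqrt{v(Q)v(S)}\,\nabla\rho=\nabla_1c(Q,S)-\frac{c(Q,S)}{2v(Q)}\nabla v.$$
If $\ell=0$, Lemma C.3 and (9) show that the right side is $a_1\nabla t+o(1)+O(|t|)$. This proves the claim in that case.

For $\ell\ge1$, put $\Omega(z)=\omega(1+|z|)^{\ell-1}+\omega_1(1+|z|)^\ell$. By (3), uniformly in $t$,
$$G_k'(t)/\sqrt d=d^{-k/2}\big(\mathrm{He}_k'(z)+o(1)(1+|z|)^{k-1}\big).$$
Insert this into $\Psi'/\sqrt d$. Degrees $k<\ell$ contribute $o(\Omega)$, as do $\epsilon_\ell$ and $\epsilon_m$. Degrees $k>m$ and the remainder $R$ contribute $O((|t|+d^{-1/2})\Omega)$. Therefore
$$\Psi'(t)/\sqrt d=\omega_0\mathrm{He}_\ell'(z)+\omega_1\mathrm{He}_m'(z)+\big(o(1)+O(|t|)\big)\Omega(z).\tag{16}$$
In the same way, $|\Psi(t)|\le C(1+|z|)\Omega(z)$. Since $\Omega\ge\omega$, Lemma C.5 gives, on the whole sphere,
$$\sqrt{v(Q)v(S)}\,\nabla\rho=\Psi'(t)\nabla t+\sqrt d\,\Omega(z)\big(o(1)+O(|t|\,\|\nabla v\|)\big).\tag{17}$$

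For $z$ above a large constant, the first two terms of (16) sum to at least $\kappa\Omega(z)$. Choose $t_0$ so that the $O(|t|)$ errors in (16) and (17) are at most a quarter of this. Then $\Gamma>0$ for such $z$ when $t\le t_0$.

For bounded $z$, we have $t=o(1)$ and $\Omega\le C\omega$. The right side of (16) is then $\omega(P'(z)+o(1))$, and the claim follows from (17). ∎

### D.2 From the equator to the differing point

**Lemma D.2.** *For every fixed $t_0>0$, with probability tending to one, $\Gamma(Q)>0$ whenever $t_0\le t<1$.*

*Proof.* *Step 1: a cap around $S$.* Let $F(\vartheta)=B^{1/2}\phi(S\cos\vartheta+U\sin\vartheta)$ and $\hat F=F/\|F\|$. By (2) and (9), $\hat F'$ is bounded and has a modulus of continuity independent of $d$ and $U$.

Apply (9) to difference quotients. The Gram matrix of $F(0)$ and $F'(0)$ dominates $\kappa\operatorname{diag}(H(1),H'(1))$, and these two entries tend to $\psi(1),\psi'(1)>0$. Hence $\|\hat F'(0)\|\ge\kappa$. Since $\rho=\langle\hat F(\vartheta),\hat F(0)\rangle$ and $\langle\hat F,\hat F'\rangle=0$,
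$$-\frac{d\rho}{d\vartheta}=\int_0^\vartheta\langle\hat F'(\alpha),\hat F'(\vartheta)\rangle\,d\alpha.$$
This is positive for $0<\vartheta\le\vartheta_1$, where $\vartheta_1$ does not depend on $d$.

*Step 2: the range $t_0\le t\le\cos\vartheta_1$.* Differentiate in $t$ with $U$ fixed. Here $r$ is bounded below, so the errors in Lemma C.3 have $t$-derivative $o(1)$. Using $t\psi'(t)\ge\psi(t)$, we get
$$v^{3/2}\,\partial_t\frac{c(Q,S)}{\sqrt v}\ \ge\ \frac{\psi(t)}{t}\Big(v-\frac t2\,\partial_tv\Big)-o(1).\tag{18}$$
Put $y_1=y/r$ and $y_2=ry+t^2\partial_ry$. Since $\partial_ty=-(t/r)\partial_ry$,
$$v-\frac t2\,\partial_tv=\psi(1)-y_1^\top Wy_2+o(1).$$
As $W$ is positive semidefinite, $y_1^\top Wy_2\le\bar y^\top W\bar y$ for $\bar y=(y_1+y_2)/2$. Using $r^2=1-t^2$, we compute
$$\bar y_i=\sum_{k\ge m}a_k(x_i\cdot U)^k\;r^{k-1}\Big(1+\frac{(k-1)t^2}{2}\Big).$$
We have $r^{k-1}\le e^{-(k-1)t^2/2}$, so the product of the last two factors lies in $[0,1]$. Thus $|\bar y_i|\le\psi(1)|x_i\cdot U|^m$, and (5) gives $\|\bar y\|^2\le\psi(1)^2+o(1)$. It follows that
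$$v-\frac t2\,\partial_tv\ \ge\ \psi(1)-\frac{\psi(1)^2}{\tau}-o(1)=\frac{\sigma^2\psi(1)}{\tau}-o(1).$$
The right side of (18) is therefore bounded below by a positive constant. ∎

### D.3 Locating the stationary points

**Proof of Theorem 4.2.** By (1), a stationary point with positive LOOD has $\nabla\rho=0$, and hence $\Gamma=0$. Lemmas D.1 and D.2 give (a).

For (b), recall that $P$ has only simple real zeros. Each $z_*\in\mathcal Z$ is therefore the unique critical point between two consecutive zeros. Let $s=\operatorname{sign}P(z_*)$, and shrink $\varepsilon$ so that $sP>0$ on $[z_*-\varepsilon,z_*+\varepsilon]$. Then $sP'$ is positive at the left endpoint and negative at the right endpoint.

By Lemma D.1, the maximum of $s\rho$ over the band $\{|z-z_*|\le\varepsilon\}$ is attained in its interior. The band has positive limiting measure, so by (12) this maximum is positive with probability tending to one. By (1), it is a local maximum of LOOD. ∎

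## E Deferred Proofs for Section 5

**Proof of Theorem 5.1.** LOOD is nondecreasing along a trajectory. By (1), so is $|\rho|$, and $\rho$ keeps its initial sign $s$. By (12), $s=\operatorname{sign}P(z(Q_0))\ne0$ with probability tending to one. Along the trajectory,
$$\dot Q=\chi(Q)\,s\nabla\rho,\qquad\dot t=\chi(Q)\,s\,\Gamma(Q),$$
where $\chi$ is continuous and positive on the compact set $\{s\rho\ge s\rho(Q_0)\}$.

Let $I$ be the component of $\{P\ne0\}$ that contains $z(Q_0)$. At a finite left endpoint of $I$ we have $sP'>0$, and at a finite right endpoint we have $sP'<0$. By Lemma D.1, the flow points strictly into $\{z\in I\}$ at every point of the corresponding latitudes. So $z$ stays in $I$ for all time. In particular, if $z(Q_0)<\zeta_+$, no trajectory converges to $S$.

If $z(Q_0)>\zeta_+$, then $s=1$. Lemmas D.1 and D.2 give $\Gamma>0$ on $\{z\ge z(Q_0)\}\setminus\{S\}$. When $P\equiv1$, this step uses the tightness of $z(Q_0)$. Hence $t$ is nondecreasing. For each $\varepsilon>0$, $\dot t$ has a positive lower bound on the compact set
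$$\{z\ge z(Q_0),\ t\le1-\varepsilon,\ \rho\ge\rho(Q_0)\}.$$
Therefore $t\to1$. The limiting probability follows because $z(Q_0)$ is asymptotically standard Gaussian. ∎

**Proof of Theorem 5.2.** If $z(Q_0)>\zeta_-$, the preceding proof shows that $z$ stays above $\zeta_-$. The trajectory then never comes within distance $1$ of $-S$.

Suppose $z(Q_0)<\zeta_-$, so that $s=(-1)^m$ and $z$ stays below $\zeta_-$. We claim that
$$-s\Psi'(t)\ge\kappa\sqrt d\,\Omega(z)\qquad\text{for }-1\le t\le\zeta_-/\sqrt d.\tag{19}$$
Since $\lambda<1$, we have $\omega\asymp\omega_1$ and $\Omega\asymp\omega(1+|z|)^\ell$. Also $-sP'(z)\ge\kappa(1+|z|)^\ell$ for $z\le\zeta_-$. So (16) proves (19) when $|t|$ is below a small constant. On the remaining range, $\sqrt d\,\Omega\asymp1$, and the coefficient bounds in Lemma C.5 give $\Psi'=\psi'+o(1)$. By hypothesis $\psi'$ keeps the sign $(-1)^\ell$ on $[-1,0)$. This proves (19).

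Let $U_0$ be the value of $U$ at $Q_0$. It is independent of $X$, so $\|XU_0\|_{2m}=o(1)$. By Lemma C.3, (5) and $m\ge2$,
$$\|\nabla v\|\le C\|y\|+o(1)\le Cr^m\|XU\|_{2m}^m+o(1)\le Cr^2\|U-U_0\|+o(1).$$
By (17) and (19), $\dot Q$ is therefore a positive multiple of
$$-\nabla t+\mathcal E,\qquad\|\mathcal E\|\le Cr^2\|U-U_0\|+o(1).\tag{20}$$

Fix a small constant $r_1\in(0,\varepsilon/2)$. As long as $r\ge r_1$ and $\|U-U_0\|$ is below a small constant, we have $\|\mathcal E\|\le r/2$. Then $t$ strictly decreases, and
$$\Big\|\frac{dU}{dt}\Big\|\le\frac{2\|\mathcal E\|}{r^3}\le\frac{C}{r_1}\|U-U_0\|+o(1).$$
Gronwall's inequality gives $\|U-U_0\|=o(1)$, so the condition on $U$ persists. By compactness, the trajectory reaches the latitude $\{r=r_1,\ t<0\}$ in finite time.

On that latitude, (20) gives $\|\mathcal E\|\le2Cr_1^2+o(1)<r_1$ for every $U$. The flow thus points strictly into the cap around $-S$ that this latitude bounds. The trajectory never leaves the cap, which lies within distance $\varepsilon$ of $-S$.

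Finally, $y=0$ at $Q=\pm S$, so Lemma C.3 gives $\rho(-S)\to\psi(-1)/\psi(1)$. ∎
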